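\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cost}{cost}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{On the complexity of optimal rank preconditioners\\ in matrix algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal rank preconditioner for an $n\times n$ matrix $A$, in a matrix algebra $\cA$, is a $P\in\cA$ such that $A=P+R+E$ with $\|E\|\le\ep$ and $R$ of least possible rank. We study the cost of computing it when $A$ is Toeplitz, or has small displacement rank with respect to a generator of $\cA$. For $\ep=0$ and a generator with distinct eigenvalues we prove a Kronecker-type formula for the optimal rank. It gives an optimal $\varphi$-circulant for every Toeplitz matrix in $O(n\log^2n)$ operations, and a polynomial algorithm for displacement rank at most three. At displacement rank four the problem becomes NP-hard, in the circulant algebra and in five trigonometric and Hartley-type algebras. In the tau algebra this happens already for Hermitian positive definite Toeplitz matrices. It happens for $\ep=0$, and also for $\ep>0$ even if the tolerance may be exceeded by a factor $2^{n^c}$. The hard instances have rank of order $n$, and their tolerance is zero or exponentially small. On the other hand, for bounded displacement rank in the classical unitary algebras, the optimal rank is reached in quasi-polynomial time if the tolerance may be exceeded by $\|A\|/\mathrm{poly}(n)$.
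\end{abstract}

\section{Introduction}
A preconditioner $P$ from a low complexity matrix algebra is usually justified by a splitting $A=P+R+E$, where $R$ has small rank and $E$ has small norm \cite{Tyr96}. Oseledets and Tyrtyshnikov \cite{OT06} proposed to choose, for a Toeplitz matrix, the circulant that makes the rank of $R$ least, and they looked for it with the black-dot algorithm. Tudisco, Di Fiore and Tyrtyshnikov \cite{TDT13} posed the same problem for $\varphi$-circulant, trigonometric and Hartley-type algebras, and carried the algorithm to Toeplitz plus Hankel like matrices.

Upper bounds on the rank are known for rational and logarithmic symbols \cite{ZOT06,TDT13}. For $E=0$ the least rank is known within a factor three \cite{MPR13}. For unstructured matrices, the related problem of factor analysis is NP-hard \cite{TVX22}, but this says nothing about matrices of bounded displacement rank. To our knowledge, for Toeplitz matrices there was neither an efficient method that always reaches the minimum, nor a hardness result.

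Let $\ep$ be the bound on $\|E\|$, and let $\rho$ be the rank of the commutator of $A$ with a generator of the algebra. We prove the following.
\begin{enumerate}
\item For $\ep=0$ and a generator with distinct eigenvalues, the optimal rank is the value of a rational interpolation problem with errors (Theorem~\ref{formula}). This solves the Toeplitz and $\varphi$-circulant case in closed form (Theorem~\ref{circ}), and the case $\rho\le3$ with polynomially many operations (Theorem~\ref{three}).
\item For $\rho=4$ the problem is NP-hard in six of the algebras of \cite{TDT13}. This holds for $\ep=0$, and for $\ep>0$ written in binary, with an exponential slack in $\ep$ (Theorem~\ref{hard}). In the tau algebra both statements hold for positive definite Toeplitz matrices (Theorems~\ref{hard} and~\ref{tau}). The hard instances ask for a rank larger than $n/2$.
\item For bounded $\rho$, and a Hermitian or unitary generator with polynomially separated eigenvalues, the optimal rank is reached in quasi-polynomial time with error $\ep+\|A\|/\mathrm{poly}(n)$ (Theorem~\ref{qp}).
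\end{enumerate}
Thus the passage from circulants to trigonometric algebras changes the complexity of the exact problem for Toeplitz matrices, from nearly linear time to NP-hard.

\subsection{Notations}
We write $[X,Y]=XY-YX$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, and the Euclidean norm of a vector or of the coefficients of a polynomial. The canonical vectors are $e_1,\dots,e_n$, and $J$ is the reverse identity. The \emph{border} of a matrix consists of its first and last rows and columns. The algebra of polynomials in $W$ is $\cA(W)$, and $\sd U$ is the algebra of all matrices diagonalized by the unitary matrix $U$. The eigenvalues $\lambda_i$ of $W$ are called \emph{nodes}, and $\chi$ is its characteristic polynomial. The degree of a vector of rational functions is the largest order of growth of its entries at infinity.

\section{Matrix algebras and optimal rank}\label{alg}
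The following quantity is the value of Problem~1 in \cite{TDT13}, where we also allow $\ep=0$.

\begin{definition}
The \emph{optimal rank} of $A$ in the algebra $\cA$, with tolerance $\ep\ge0$, is
$$r_\ep(A)=\min\{\rank(A-P-E)\mid P\in\cA,\ \|E\|\le\ep\}.$$
\end{definition}

It does not change if an element of $\cA$ is added to $A$. We shall consider three families of algebras.
\begin{itemize}
\item The $\varphi$-circulants $\cC_\varphi=\cA(\Pi_\varphi)$, $|\varphi|=1$. Here $\Pi_\varphi$ has ones on the superdiagonal and $\varphi$ in position $(n,1)$. We write $\cC$ and $\Pi$ when $\varphi=1$.
\item The trigonometric algebras $\cT_\alpha=\cA(X_\alpha)$, where $X_\alpha=X+\alpha(e_1e_1^T+e_ne_n^T)$ and $X$ has ones on the two diagonals next to the main one. The values $\alpha=0,1,-1$ give the tau algebra $DST_1$ and the algebras $DCT_2$ and $DST_2$.
\item The Hartley-type algebras $\cH_5$ and $\cH_6$, generated by $J$ together with $Y_1$ and $Y_{-1}$ respectively, where $Y_{\pm1}=X\pm(e_1e_n^T+e_ne_1^T)$.
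\end{itemize}

Let $n$ be even, let $W$ be one of $\Pi$, $X_\alpha$, $Y_{\pm1}$, and let $\sd U$ be the corresponding algebra. Set $e_\pm=e_1\pm e_{n/2+1}$ if $W=\Pi$, and $e_\pm=e_1\pm e_n$ otherwise. The columns of $U$ split into two classes, $+$ and $-$, of $n/2$ elements each, with the following properties. The nodes of the class $\pm$ are distinct, and they are the roots of a monic integer polynomial $\chi_\pm$. The vector $U^*e_\pm$ has nonzero entries $\omega_i$ in the class $\pm$, and zeros in the other class.

For $\Pi$ this holds with $\chi_\pm=z^{n/2}\mp1$. In the other cases the classes consist of the eigenvectors with $Ju=\pm u$. In fact, in the basis $e_a\pm e_{n+1-a}$, $a\le n/2$, the matrix $W$ is an irreducible tridiagonal integer matrix. In all cases the nodes are algebraic integers of modulus at most $2$, in a cyclotomic field of degree $O(n)$.

For a polynomial $y=\sum y_kz^k$ and a matrix $Z$ put
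$$y^\sharp(Z)=\sum_k y_k\sum_{a+b=k-1}W^aZW^b .$$
In the basis of eigenvectors, $y^\sharp$ multiplies the entry $(i,k)$ by the divided difference $y[\lambda_i,\lambda_k]$. If $Q=(zI-W)^{-1}$ is a resolvent, then
\begin{equation}\label{comm}
[W,y^\sharp(Z)]=[y(W),Z],\qquad [W,QZQ]=[Q,Z].
\end{equation}

\begin{lemma}\label{toep}
Let $W=X_\alpha$ or $W=Y_{\pm1}$, and let $[W,A]$ vanish outside the border. Then $A$ is Toeplitz plus Hankel. If moreover $W=X_\alpha$ and $A_s=(A+A^T)/2$ commutes with $J$, then there is a symmetric Toeplitz matrix $T_s$ such that $T=T_s+(A-A_s)$ is Toeplitz and $T-A\in\cT_\alpha$. The entries of $T_s$ are explicit integer combinations of those of $A_s$.
\end{lemma}
\begin{proof}
Since $W-X$ is supported on the corners, $[X,A]$ also vanishes outside the border. This says that $A_{a+1,b+1}-A_{ab}$ depends only on $a+b$. Subtracting a Hankel matrix with the same differences leaves a Toeplitz matrix. In particular the skew-symmetric part $A-A_s$ is Toeplitz.

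Let $T_s=(t_{|a-b|})$. Both $[W,A_s]$ and $[W,T_s]$ are skew-symmetric, commute with $J$ and vanish outside the border. Such a matrix is determined by its entries $(a,1)$, $2\le a\le n-1$. We have $[W,T_s]_{a1}=t_a-\alpha t_{a-1}$. Hence the choice $t_0=t_1=0$, $t_a=\alpha t_{a-1}+[W,A_s]_{a1}$ makes $T_s-A_s$ commute with $W$. As $W$ has distinct eigenvalues, $T_s-A_s\in\cT_\alpha$.
\end{proof}

\section{The computation of the exact optimal rank}
In this section $\cA=\cA(W)$, where $W=U\Lambda U^{-1}$ is any matrix with distinct eigenvalues. Put $B=U^{-1}AU$, and let $B^\circ$ be its off-diagonal part. Then $r_0(A)$ is the least rank of $B^\circ-D$ over the diagonal matrices $D$. If $\rank[W,A]\le\rho$, there are rows $g_i$ and columns $h_i$ of length $\rho$ such that
\begin{equation}\label{cauchy}
B_{ij}=\frac{g_ih_j}{\lambda_i-\lambda_j}\quad(i\ne j),\qquad g_ih_i=0 .
\end{equation}

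We recall some facts from \cite{For75}. Every submodule of $\CC[z]^\rho$ has a \emph{reduced} basis $f_1,\dots,f_k$, that is, one with $\deg\sum u_lf_l=\max_l(\deg u_l+\deg f_l)$ for all polynomials $u_l$. A \emph{minimal basis} $F(z)$ of a subspace $\cF\subset\CC(z)^\rho$ is a reduced basis of $\cF\cap\CC[z]^\rho$. The matrix $F(\lambda)$ has full column rank for every $\lambda\in\CC$, and we call its range $\cF(\lambda)$. The sum of the column degrees of $F$ is denoted by $\deg\cF$. The maximal minors of $F$ have no common root, and their largest degree is $\deg\cF$. Finally, the annihilator $\cF^\perp$ has the same degree as $\cF$, and $\cF^\perp(\lambda)=\cF(\lambda)^\perp$.

\begin{theorem}\label{formula}
For a subspace $\cF\subset\CC(z)^\rho$ put
$$\cost\cF=\deg\cF+\#\{i\mid h_i\notin\cF(\lambda_i)\}+\#\{i\mid g_i\cF(\lambda_i)\ne0\}.$$
Then $r_0(A)=\min_\cF\cost\cF$.
\end{theorem}
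\begin{proof}
Call the two cardinalities $n_h$ and $n_g$. For $x\in\CC^n$ let $f_x(z)=\sum_jx_jh_j/(z-\lambda_j)$. By \eqref{cauchy}, $g_if_x$ is regular at $\lambda_i$, and its value there is $(B^\circ x)_i$.

Let $\cF$ be given, with minimal basis $F$ of column degrees $\delta_l$. Write $h_j=F(\lambda_j)u_j$ for the $n-n_h$ indices where this is possible, and put $u_j=0$ for the others. Consider the vectors $x$ supported on the former indices such that, for every $l$, the $l$-th entry of $\phi_x=\sum_jx_ju_j/(z-\lambda_j)$ is $O(z^{-\delta_l-1})$ at infinity. They form a space of dimension at least $n-n_h-\deg\cF$. For such $x$ the function $F\phi_x$ vanishes at infinity and has the same principal parts as $f_x$, so $f_x=F\phi_x$. If $g_iF(\lambda_i)=0$, it follows that $(B^\circ x)_i=d_ix_i$, where
\begin{equation}\label{di}
d_i=g_iF'(\lambda_i)u_i .
\end{equation}
Only $n_g$ equations of the system $(B^\circ-D)x=0$ remain to be imposed. Therefore $\rank(B^\circ-D)\le\cost\cF$.

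Conversely, let $D$ be given. Let $N$ consist of the $n_0$ columns of $B^\circ-D$ for which $h_j\ne0$, and let $\kappa=\dim\ker N$. Let $\mathcal N$ be the set of the functions $f=f_x+{}$polynomial, with $x$ supported on these $n_0$ indices. Note that $f$ determines $x$. The functionals
$$\ell_i(f)=(g_if)(\lambda_i)-d_ix_i$$
satisfy $\ell_i(zf)=\lambda_i\ell_i(f)$. Hence their common kernel $\mathcal M\subset\mathcal N$ is a $\CC[z]$-module. It has a reduced basis, because $\chi\mathcal M$ consists of polynomials. Let $f_1,\dots,f_k$ be the basis elements of negative degree, and let $\cF$ be their span over $\CC(z)$. The elements of $\mathcal M$ of negative degree correspond to $\ker N$, so $\kappa=-\sum_{l\le k}\deg f_l$.

Now count the elements of degree less than $s$, for large $s$. In $\mathcal M\cap\cF$, which has the basis $f_1,\dots,f_k$, they form a space of dimension $ks+\kappa$. In $\cF\cap\CC[z]^\rho$ the dimension is $ks-\deg\cF$. The residue at $\lambda_j$ of an element of $\mathcal N\cap\cF$ lies in $\cF(\lambda_j)$, so in $\mathcal N\cap\cF$ the dimension is at most $ks-\deg\cF+n_0-n_h$. By interpolation, the $n_g$ functionals $\ell_i$ with $g_i\cF(\lambda_i)\ne0$ are independent already on the polynomial elements. Therefore
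$$ks+\kappa\le ks-\deg\cF+n_0-n_h-n_g ,$$
and $\rank(B^\circ-D)\ge n_0-\kappa\ge\cost\cF$.
\end{proof}

Note that the proof gives the preconditioner. Its eigenvalues are $B_{ii}+d_i$, with $d_i$ as in \eqref{di} for a subspace of least cost. The link between matrices of the form \eqref{cauchy} and rational interpolation is classical \cite{AA86,ABKW90}. What Theorem~\ref{formula} adds is that, when the diagonal is free, each interpolation condition can be dropped at the price of exactly one unit of rank.

\subsection{$\varphi$-circulant algebras}
Let $T=(t_{a-b})$ be Toeplitz, and let $\lambda_i$ be the roots of $z^n-\varphi$. Put
$$f_i=\sum_{k=1}^{n-1}(t_k-\varphi t_{k-n})\lambda_i^{-k},\qquad
\mathcal L=\{(q,p)\in\CC[z]^2\mid p(\lambda_i)=f_iq(\lambda_i)\ \text{for all } i\}.$$
If $f$ is the polynomial that interpolates the $f_i$, then $(1,f)$ and $(0,\chi)$ form a basis of $\mathcal L$. So a reduced basis $v_1,v_2$ has determinant proportional to $\chi$, and its degrees are $m$ and $n-m$ for some $m\le n/2$. Let $e$ be the number of nodes at which both entries of $v_1$ vanish.

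\begin{theorem}\label{circ}
In the algebra $\cC_\varphi$, every Toeplitz matrix of order $n\ge2$ satisfies
$$r_0(T)=\min\{m+e,\ n-m\},\qquad r_\ep(T)=m\quad\text{for all sufficiently small }\ep>0 .$$
A $\varphi$-circulant $P$ with $\rank(T-P)=r_0(T)$ can be computed with $O(n\log^2n)$ arithmetic operations.
\end{theorem}
\begin{proof}
Take $U=(\lambda_j^{a-1})_{aj}$. The commutator $[\Pi_\varphi,T]$ has the entries $t_k-\varphi t_{k-n}$ in its first column, and their opposites, in reverse order, in its last row. It follows that \eqref{cauchy} holds with $g_i=\frac{\lambda_i}{n}(f_i,-1)$ and $h_i=(1,f_i)^T$. The subspaces of dimension $0$ and $2$ cost $n$. A line spanned by a coprime pair $v=(q,p)$ costs $\deg v$ plus twice the number of \emph{missed} nodes, those with $p(\lambda_i)\ne f_iq(\lambda_i)$.

The element of $\mathcal L$ of least degree on this line is $v\prod(z-\lambda_i)$, with the product over the missed nodes. Hence the line of $v_1$ costs $(m-e)+2e$, and any other line costs at least $n-m$. The vectors $v_1,v_2$ do not both vanish at a node, since $\chi$ has simple roots. So, except for at most $n$ values of $\gamma$, the vector $v_2+\gamma v_1$ vanishes at no node, and its line costs $n-m$. Theorem~\ref{formula} gives the formula for $r_0$.

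The basis $v_1,v_2$ is given by two consecutive steps of the extended Euclidean algorithm for $\chi$ and $f$, at a cost of $O(n\log^2n)$ operations \cite{BGY80}. The values $B_{ii}$, and those needed in \eqref{di}, are given by FFTs.

Let $w$ be a pair of degree less than $e$ that equals $(1,f_i)$ at the zeros of $v_1$, with $w=0$ if $e=0$. For small $\gamma\ne0$ the pair $v_1+\gamma w$ misses no node for some data $\tilde f_i$, which tend to $f_i$ as $\gamma\to0$. Hence $r_\ep(T)\le m$ for all $\ep>0$.

Finally, take $m$ columns of $B$ and the $n-m$ rows with the other indices. If $x\ne0$ were a null vector of this block, then $f_x\prod(z-\lambda_j)$, with the product over the chosen columns, would be a nonzero element of $\mathcal L$ of degree less than $m$. So the block has rank $m$. It contains no diagonal entry, and thus $r_\ep(T)\ge m$ for small $\ep$.
\end{proof}

The two degrees $m$ and $n-m$ are those of minimal rational interpolation \cite{AA86}. Since $e\le m$, the theorem shows in particular that every Toeplitz matrix is a $\varphi$-circulant plus a matrix of rank at most $2n/3$.

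\subsection{Displacement rank at most three}
\begin{theorem}\label{three}
Let $W$ have distinct eigenvalues and let $\rank[W,A]\le3$. Given $U$ and $\Lambda$, one can compute $r_0(A)$ and a matrix $P\in\cA(W)$ that attains it with polynomially many arithmetic operations. For rational $A$ and the algebras $\cC$ and $\cT_\alpha$, the number of bit operations is polynomial.
\end{theorem}
\begin{proof}
The subspaces of dimension $0$ and $3$ have explicit costs. Those of dimension $2$ become lines if we pass to the annihilator and exchange the roles of $g_i$ and $h_i$. So it is enough to decide, for each $r\le n$, whether some line costs at most $r$. Consider the following conditions on $p\in\CC[z]^3$.
\begin{itemize}
\item[(a)] If $h_i=0$, then $g_ip(\lambda_i)=0$. If $h_i\ne0$, then $p(\lambda_i)\in\CC h_i$.
\item[(b)] If $h_i\ne0$ and $p(\lambda_i)=0$, then $g_ip'(\lambda_i)=0$.
\end{itemize}
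Write $p=uv$, with $v$ a minimal basis of a line. Let $c_i\in\{0,1,2\}$ be the contribution of $\lambda_i$ to the cost of this line. As $g_ih_i=0$, conditions (a) and (b) hold at $\lambda_i$ exactly when $u$ vanishes there to order at least $c_i$. Hence some line costs at most $r$ if and only if some $p\ne0$ of degree at most $r$ satisfies (a) and (b) for all $i$.

Start from the linear space $V$ defined by $\deg p\le r$ and (a). Whenever $h_i\ne0$ and all the elements of $V$ vanish at $\lambda_i$, add the equation $g_ip'(\lambda_i)=0$ to those that define $V$. No solution is lost, and the process stops after at most $n$ steps. If the final $V$ is zero, there is no solution. Otherwise take a nonzero $p\in V$ outside the proper subspaces of $V$ of the form $\{p(\lambda_i)=0\}$. It satisfies (b). If $p_k$ is a basis of $V$, one can take $p=\sum_k\gamma^kp_k$ for some positive integer $\gamma\le n\dim V$.

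Each step computes the null space of a submatrix of one fixed matrix. For $\cC$ and $\cT_\alpha$ its entries can be taken in a cyclotomic field of degree $O(n)$, which gives the last claim.
\end{proof}

For instance, a symmetric Toeplitz matrix commutes with $J$. In $\cT_\alpha$ it therefore splits into two blocks of displacement rank at most two, and $r_0$ is computable in polynomial time. We shall see that a skew-symmetric part is enough to make the problem NP-hard.

\section{The hardness of displacement rank four}
We use the following form of \textsc{Subset Sum}. We are given distinct integers $t_1,\dots,t_M\ge2$, an integer $\sigma$ with $0<\sigma<\sum t_j$, and an even $\ell\ge6$ with $M=2\ell-4$. It is known in advance that every set $S$ with $\sum_{j\in S}t_j=\sigma$ has $\ell$ elements. We ask whether such a set exists.

This problem is NP-hard, by the usual encoding of \textsc{Exact Cover by 3-Sets} in a large base \cite{GJ79}. To meet the conditions on $M$ and $\ell$, first add triples of new elements, each of which raises both $M$ and $\ell$ by one. Then add numbers larger than $\sigma$, which raise only $M$.

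Both reductions below read a subset sum from the two leading coefficients of a polynomial, as is done for Reed--Solomon codes in \cite{CM07}.

\subsection{Trigonometric, Hartley-type and circulant algebras}
\begin{theorem}\label{hard}
Fix $c>0$. Given $A$, an integer $r$ and a rational $\ep>0$, all written in binary, it is NP-hard to distinguish
$$r_\ep(A)\le r\qquad\text{from}\qquad r_{2^{n^c}\ep}(A)>r$$
in each of the following cases.
\begin{enumerate}
\item The algebra is $\cT_0$, $\cT_1$ or $\cT_{-1}$, and $A$ is a Hermitian positive definite Toeplitz matrix with Gaussian rational entries. The same holds for real rational Toeplitz matrices.
\item The algebra is one of these, or $\cH_5$, or $\cH_6$, and $A$ is a rational symmetric positive definite Toeplitz plus Hankel matrix.
\item The algebra is $\cC$, and $A$ is rational with $\rank[\Pi,A]\le4$.
\end{enumerate}
Deciding whether $r_0(A)\le r$ is NP-hard in case 3, and also for general rational Toeplitz plus Hankel matrices in the five algebras of case 2.
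\end{theorem}

Because of the gap, the theorem also holds for the Chebyshev norm and for the other unitarily invariant norms.

We first fix a convention. We write $a\lesssim b$ if $a\le2^sb$, where $s$ is a polynomial in the length of the \textsc{Subset Sum} instance. The polynomial may change from line to line, but it never depends on the quantities $\xi,\xi',\theta,D$ introduced below.

Suppose that a nonzero algebraic number has degree $O(n)$, and that its denominator and all its conjugates are $\lesssim1$. Then its modulus is $\gtrsim1$, because the norm of a nonzero algebraic integer is a nonzero integer. This applies to differences of nodes, to the numbers $|\omega_i|^2$, and to nonzero minors of the matrices built from the instance. In particular, interpolation at the nodes of one class is a linear map of norm $\lesssim1$. The same is true for interpolation at $O(n)$ distinct integers of modulus $\lesssim1$, and for division by a monic polynomial with coefficients $\lesssim1$, in degrees $O(n)$.

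\subsubsection*{The construction}
Let $W$, $e_\pm$ and $\chi_\pm$ be as in Section~\ref{alg}, and put
$$L=2M,\quad n=4L,\quad r=2L+M/2-2,\quad z_j=t_j^2,\quad \sigma_+=\sigma,\quad \sigma_-=\textstyle\sum t_j-\sigma .$$
We treat the two classes in the same way, and often omit the sign. To a pair of polynomials $w=(q,p)$ we associate
$$\psi_w(t)=(t^2-\sigma_\pm t)\,q(t^2)-p(t^2).$$
The odd part of $\psi_w$ gives $q$, and then the even part gives $p$. So $\|\psi_w\|\gtrsim\|w\|$. Comparing dimensions, the pairs of degree at most $d$ correspond bijectively to the polynomials
\begin{equation}\label{shape}
a\,(t^{2d+2}-\sigma_\pm t^{2d+1})+\text{terms of degree at most }2d,\qquad a\in\CC .
\end{equation}
Thus, if $S$ has $2d+2$ elements and $\sum_St_j=\sigma_\pm$, then $\prod_S(t-t_j)=\psi_v$ for a pair $v=v_S$ of degree $d$. The entries of $v_S$ are coprime. Indeed a common root $z_0$ would make $t^2-z_0$ a factor of $\psi_v$, whose roots are all positive.

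Let $\hat b$ be the polynomial of degree less than $M$ with $\hat b(z_j)=t_j^2-\sigma_\pm t_j$, and put
$$b=\hat b+(z^M+\gamma)\prod_j(z-z_j).$$
We choose the integer $\gamma\lesssim1$ so large that
\begin{equation}\label{nonzero}
(bq-p)(\lambda_i)\ne0\quad\text{for every node and every }v_S=(q,p).
\end{equation}
This can be done without knowing $S$. If $q(\lambda_i)=0$, then $p(\lambda_i)\ne0$. Otherwise the coefficient of $\gamma$ in \eqref{nonzero} has modulus $\gtrsim1$, while the other terms are $\lesssim1$.

The polynomial $b=b_\pm$ is monic of degree $L$. Let $y_\pm$ be the quotient in the division of $\chi_\pm$ by $b_\pm$, and let $Q_j=(z_jI-W)^{-1}$. For $\xi,\xi'\in\CC$ define
$$A=y_+^\sharp(e_+e_+^T)+y_-^\sharp(e_-e_-^T)+\sum_{j=1}^MQ_j\bigl(\xi\,e_+e_-^T+\xi'e_-e_+^T\bigr)Q_j .$$

\begin{proposition}\label{gap}
There are rationals $\Gamma,\ep_0>0$, computable in polynomial time, such that the following holds whenever $0<|\xi|\le\ep_0$ and $|\xi'|\le|\xi|$. If the \textsc{Subset Sum} instance has a solution, then $r_{\Gamma|\xi\xi'|}(A)\le r$. If it has none, then $r_{\ep_0|\xi|}(A)>r$.
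\end{proposition}
\begin{proof}
With $\Omega=\diag(\omega_i)$ we have $U^*AU=\Omega B\Omega^*$, where
$$B=\begin{pmatrix}\Delta_+&\xi C\\ \xi'C^T&\Delta_-\end{pmatrix},\qquad
\Delta_{ik}=y[\lambda_i,\lambda_k],\qquad C=V_+^TV_-,\qquad V_{jk}=\frac1{z_j-\lambda_k}.$$
Since $\|\Omega^{\pm1}\|\lesssim1$, we may work with $B-D$, where $D=\diag(D_+,D_-)$ is diagonal. The matrices $N_\pm=\Delta_\pm-D_\pm$ are complex symmetric.

Within one class, represent $x\in\CC^{2L}$ by the unique pair $w=(q,p)$ of degree less than $L$ such that
$$\sum_k\frac{x_k}{z-\lambda_k}=\frac{bq-p}{\chi_\pm}.$$
Then $\|w\|\lesssim\|x\|\lesssim\|w\|$. The number $(\Delta x)_i$ is the value at $\lambda_i$ of the polynomial part of $y(bq-p)/\chi_\pm$. This part is $q$, because $\deg(\chi_\pm-by)<L$ and $\deg y=L$. Therefore
\begin{equation}\label{rep}
x_i=\frac{(bq-p)(\lambda_i)}{\chi_\pm'(\lambda_i)},\qquad(\Delta x)_i=q(\lambda_i),\qquad(Vx)_j=\frac{\psi_w(t_j)}{\chi_\pm(z_j)} .
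\end{equation}
For a second vector $\tilde x$, with pair $\tilde w$, and for every $D$, it follows that
\begin{equation}\label{det}
\chi_\pm'(\lambda_i)\bigl(x_i(N\tilde x)_i-\tilde x_i(Nx)_i\bigr)=\det(w,\tilde w)(\lambda_i).
\end{equation}
The polynomial $\det(w,\tilde w)=q\tilde p-p\tilde q$ has degree less than the number $2L$ of nodes in the class.

\medskip\noindent\emph{Suppose that there is a solution} $S_+$, with complement $S_-$. Write $|S_\pm|=2d_\pm+2$, so that $d_++d_-=M/2-2$. In each class let $x$ be the vector that corresponds to $v=v_{S_\pm}$. By \eqref{nonzero} it has no zero entry, so we can choose $D_\pm$ with $N_\pm x=0$. By \eqref{det}, the kernel of $N_\pm$ then consists of the polynomial multiples of $v$ of degree less than $L$. Hence $\rank N_\pm=L+d_\pm$, and the two ranks add up to $r$.

By \eqref{rep}, for $j\in S_\pm$ the $j$-th row of $V_\pm$ annihilates $\ker N_\pm$. So it lies in the row space of $N_\pm$. Splitting the sum $C=V_+^TV_-$ according to $S_+$ and $S_-$, we obtain $C=N_+Z_1+Z_2N_-$. By Cramer's rule we may take $\|Z_1\|,\|Z_2\|\lesssim1$. The matrix
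$$\begin{pmatrix}I&\xi Z_2\\ \xi'Z_1^T&I\end{pmatrix}
\begin{pmatrix}N_+&0\\0&N_-\end{pmatrix}
\begin{pmatrix}I&\xi Z_1\\ \xi'Z_2^T&I\end{pmatrix}$$
has rank at most $r$. It differs from $B-D$ by $\xi\xi'\diag(Z_2N_-Z_2^T,\,Z_1^TN_+Z_1)$. This proves the first claim.

\medskip\noindent\emph{Suppose that} $r_{\ep_0|\xi|}(A)\le r$, where $\ep_0=\theta^{n+2}$. We shall find a solution, provided that $\theta$ is smaller than a threshold $\gtrsim1$. There are a diagonal $D$, of unknown size, and a subspace $K$ of dimension $\kappa=n-r=2L-M/2+2$, on which $\|(B-D)x\|\lesssim\ep_0|\xi|\,\|x\|$. For unit vectors $x=(x_+,x_-)$ and $\tilde x$ of $K$ this gives
\begin{equation}\label{iso}
\|N_\pm x_\pm\|\lesssim\ep_0,\qquad|x_+^TC\tilde x_--\tilde x_+^TCx_-|\lesssim\ep_0 .
\end{equation}
To get the second bound, multiply $N_+\tilde x_++\xi C\tilde x_-$ by $x_+^T$, exchange $x$ and $\tilde x$, and subtract. The terms with $N_+$ cancel by symmetry.

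\emph{Step 1: splitting $K$.} The map $x\mapsto x_-$ on $K$ has at most $n$ singular values. So, for some $1\le k\le n+1$, none of them lies in $(\theta^{k+1},\theta^k]$. Write $K=K'\oplus K''$, with $\|x_-\|\le\theta^{k+1}\|x\|$ on $K'$ and $\|x_-\|\ge\theta^k\|x\|$ on $K''$. Put
$$K_+=\{x_+\mid x\in K'\},\qquad K_-=\{x_-\mid x\in K''\}.$$
Their dimensions satisfy $k_++k_-=\kappa$. Apply \eqref{iso} with $x\in K'$ and $\tilde x\in K''$, and normalize. For all unit vectors $u_\pm\in K_\pm$ we obtain
\begin{equation}\label{split}
\|N_\pm u_\pm\|\lesssim\theta,\qquad|(V_+u_+)^T(V_-u_-)|\lesssim\theta .
\end{equation}

\emph{Step 2: lowering the degree.} By \eqref{det} and \eqref{split}, the pairs of any two unit vectors of $K_+$, or of $K_-$, satisfy $\|\det(w,\tilde w)\|\lesssim\theta$. Let $\zeta$ be an integer with $|\zeta|\lesssim1$. The two largest singular values of the map $u\mapsto w(\zeta)\in\CC^2$ on $K_\pm$ then have product $\lesssim\theta$. So a single linear condition on $u$ ensures that $\|w(\zeta)\|\lesssim\sqrt\theta\,\|u\|$.

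Hence, for any set $Z$ of fewer than $k_\pm$ such integers, there is a unit vector $u\in K_\pm$ whose pair is $\lesssim\sqrt\theta$ on $Z$. Dividing, we get
\begin{equation}\label{divide}
\Bigl\|w-v\prod_{\zeta\in Z}(z-\zeta)\Bigr\|\lesssim\sqrt\theta,\qquad\deg v\le L-1-|Z|,\qquad\|v\|\gtrsim1 .
\end{equation}
This is impossible for $|Z|=L$. So $k_\pm\le L$, and therefore $k_\pm\ge\kappa-L>M$.

\emph{Step 3: the partition.} Let $Y\subset\CC^M$ be spanned by the left singular vectors of $V_+|_{K_+}$ with singular value at least $\sqrt\theta$. For unit vectors $u_\pm\in K_\pm$, the vector $V_+u_+$ is within $\sqrt\theta$ of $Y$. By \eqref{split}, we also have $|y^TV_-u_-|\lesssim\sqrt\theta\,\|y\|$ for all $y\in Y$.

In a basis matrix of $Y$ choose a square submatrix of maximal volume, as in \cite{GT01}. Let $S_-$ be its set of rows, and $S_+$ the complement. Then $Y$ has a basis matrix with the identity in the rows $S_-$, and with all entries of modulus at most one. Consequently, if the entries of $V_+u_+$ in $S_-$ are $\lesssim\sqrt\theta$, then so are all its entries. Likewise, if the entries of $V_-u_-$ in $S_+$ are $\lesssim\sqrt\theta$, then so are all its entries.

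Apply \eqref{divide} in the class $\pm$ to the set $\{z_j\mid j\in S_\mp\}$, completed with negative integers to $k_\pm-1$ elements. By \eqref{rep} and the last remark, $|\psi_w(t_j)|\lesssim\sqrt\theta$ for all $j$. For $j\in S_\pm$ the product in \eqref{divide} is a nonzero integer at $z_j$. So we have pairs $v_\pm$, of degree at most $d_\pm:=L-k_\pm$, such that
$$\|\psi_{v_\pm}\|\gtrsim1,\qquad|\psi_{v_\pm}(t_j)|\lesssim\sqrt\theta\quad(j\in S_\pm).$$
By interpolation, $|S_\pm|\le2d_\pm+2$. But $(2d_++2)+(2d_-+2)=2(2L-\kappa)+4=M$, so equality holds. Hence $\psi_{v_+}$ is equal to $a\prod_{S_+}(t-t_j)$ plus a remainder of lower degree and of norm $\lesssim\sqrt\theta$, where $|a|\gtrsim1$. Comparing with \eqref{shape}, we find that $|\sum_{S_+}t_j-\sigma|\lesssim\sqrt\theta$. The left-hand side is an integer, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
By \eqref{comm}, $[W,A]$ is a sum of four matrices of the forms $e_\pm a^T$ and $a'e_\pm^T$. So its rank is at most four. For $W\ne\Pi$ it vanishes outside the border, and $A$ is Toeplitz plus Hankel by Lemma~\ref{toep}.

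The choice $\xi=\ep_0$, $\xi'=0$ in Proposition~\ref{gap} gives the statements on $r_0$. It also gives case 3, with $\ep=2^{-\lceil n^c\rceil}\ep_0^2$.

Now assume $\Gamma\ge1$, as we may, and put $\delta=2^{-\lceil n^c\rceil}\ep_0/\Gamma$ and $\ep=\Gamma\delta^2$. Then $2^{n^c}\ep\le\ep_0\delta$. The choice $\xi=\xi'=\delta$ makes $A$ real symmetric, which gives case 2. If $\xi'=-\xi$, the symmetric part of $A$ is $y_+^\sharp(e_+e_+^T)+y_-^\sharp(e_-e_-^T)$, and it commutes with $J$. By Lemma~\ref{toep} we can replace $A$ by a Toeplitz matrix with the same optimal ranks. This matrix is real for $\xi=\delta$, and Hermitian for $\xi=\mathrm i\delta$. In the symmetric and Hermitian cases, adding a multiple of $I$ gives positive definiteness. All the matrices are computed in polynomial time.
\end{proof}

\subsection{The exact problem in the tau algebra}
For Toeplitz matrices the previous reduction needs $\ep>0$. We now treat $\ep=0$, for comparison with Theorem~\ref{circ}.

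\begin{theorem}\label{tau}
In the tau algebra $\cT_0$ it is NP-hard to decide whether $r_0(T)\le r$, for a rational Toeplitz matrix $T$. The same holds for Hermitian positive definite Toeplitz matrices with Gaussian rational entries.
\end{theorem}
\begin{proof}
\emph{The construction.} Put
$$n'=M+6,\qquad n=3M+20,\qquad r=2M+10,\qquad c(z)=\prod_j(z-t_j).$$
The nodes are $2\cos\frac{i\pi}{n+1}$, $1\le i\le n$, and the class $+$ consists of those with $i$ odd. Since $n+1=3(n'+1)$, the characteristic polynomial $f_1$ of the matrix $X$ of order $n'$ divides $\chi$. Its roots are the nodes with $3\mid i$, and $n'/2$ of them lie in each class. Write $\chi c=f_1f_2$. This polynomial is monic and squarefree, of degree $2r$.

Let $v$ be the polynomial part of $\sqrt{f_2/f_1}$ at infinity plus a constant $\gamma\in\{1,\dots,n+1\}$, chosen so that $v$ vanishes at no node. Then $v$ is monic and rational, of degree $r-n'=M+4$. Put
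$$p=f_1v,\qquad q=f_1v^2-f_2,\qquad\text{so that}\qquad p^2-qf_1=\chi c .$$
We have $q=2\gamma z^r+\cdots$, and $q$ vanishes at no node. Let $s$ be the rational polynomial of degree less than $n$ that equals $p/q$ at the nodes. Thus $s=0$ at the $n'$ roots of $f_1$, and $s=1/v\ne0$ at the other $n-n'>r$ nodes.

Let $-y$ be the quotient of $\chi_+\cdot(z^\ell-\sigma z^{\ell-1})$ by $q$. It has degree two. Since $r-n/2=\ell-2$, every polynomial $a$ satisfies
\begin{equation}\label{lead}
\deg(\chi_+a+yq)\le r\iff\deg(a-z^\ell+\sigma z^{\ell-1})\le\ell-2 .
\end{equation}
For $\xi=1$ or $\xi=\mathrm i$, define
$$A=y^\sharp(e_+e_+^T)+\xi\,s^\sharp(e_+e_-^T-e_-e_+^T).$$
By \eqref{comm} and Lemma~\ref{toep}, modulo $\cT_0$ this is a real Toeplitz matrix, or a Hermitian positive definite one.

Scaling the rows and columns of $U^*AU$ does not change the least rank attainable by modifying its diagonal. After such a scaling it has the form \eqref{cauchy}, with
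$$\begin{array}{lll}
h_i=(1,0,y_i,s_i)^T,&g_i=(y_i,s_i,-1,0)&\text{in the class }+,\\[2pt]
h_i=(0,1,s_i,0)^T,&g_i=(s_i,0,0,-1)&\text{in the class }-,
\end{array}$$
where $y_i=y(\lambda_i)$ and $s_i=s(\lambda_i)$. We now apply Theorem~\ref{formula}.

\emph{Suppose that there is a solution} $S$. Put $a=\prod_S(z-t_j)$ and $b=c/a$, and let $\cF$ be spanned by
$$(1,\ 0,\ y+\chi_+a/q,\ p/q)^T,\qquad(0,\ 1,\ p/q,\ \chi_-b/q)^T .$$
At every node $h_i\in\cF(\lambda_i)$ and $g_i\cF(\lambda_i)=0$. Up to sign, the minors of this basis multiplied by $q$ are $q$, $p$, $\chi_-b$, $\chi_+a+yq$ and $y\chi_-b-f_1$. By \eqref{lead}, and because $\deg b=M/2-2$, all have degree at most $r$. Hence $\cost\cF\le r$.

\emph{Suppose that} $\cost\cF\le r$. The dimension of $\cF$ is not $0$ or $4$, since these cost $n$. Call a node good if it does not contribute to the cost, and let $u$ be the product of the factors $z-\lambda_i$ over the other nodes. It is convenient to subtract $y$ times the first coordinate from the third. This change is invertible at every point. It raises degrees by at most two, and it replaces $y_i$ by $0$ in $h_i$ and $g_i$.

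Let $\dim\cF=1$, and let $x$ be $u$ times a minimal basis, in the new coordinates. Then $x_1,x_2,x_4$ have degree at most $r$, and $\deg x_3\le r+2$. Moreover $x(\lambda_i)\in\CC h_i$ at every node. Each of $x_3$ and $x_4$ vanishes on a whole class and at the roots of $f_1$, that is, at $n/2+n'/2=r+3$ points. So $x_3=x_4=0$. Then $x_1$ and $x_2$ vanish at all the nodes with $s_i\ne0$, and $x=0$, a contradiction. If $\dim\cF=3$, the same argument applies to $\cF^\perp$, since $g_i$ is obtained from $h_i$ by a fixed signed permutation.

So $\dim\cF=2$. Take a minimal basis, pass to the new coordinates, and let $\pi_{kl}$ be $u$ times the minor in the rows $k,l$. The polynomials
$$\pi_{12},\quad\pi_{13},\quad\pi_{14},\quad\pi_{24},\quad\pi_{23}-y\pi_{12},\quad\pi_{34}+y\pi_{14}$$
are $u$ times the minors in the old coordinates, so they have degree at most $r$. At a good node of the class $+$, the fibre of $\cF$ is spanned by $(1,0,0,s_i)$ and a vector $(0,\beta,s_i\beta,\beta')$. At a good node of the class $-$, it is spanned by a vector $(\beta,0,\beta',s_i\beta)$ and $(0,1,s_i,0)$. Hence at all the nodes
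$$\pi_{13}=-\pi_{24}=s\,\pi_{12},\qquad\pi_{34}=-s^2\pi_{12},$$
and moreover $\pi_{23}=-\chi_+a$ and $\pi_{14}=\chi_-b$ for some polynomials $a,b$.

The polynomials $\pi_{13}+\pi_{24}$ and $\pi_{13}+v\pi_{34}$ vanish at all the nodes and have degree at most $3M+16<n$. So they are zero, and $\deg\pi_{34}\le n'$. As $\pi_{34}$ vanishes at the roots of $f_1$, we get $\pi_{34}=-wf_1$ and $\pi_{13}=wp$ for a constant $w$. Then $\pi_{12}-wq$ vanishes at all the nodes with $s_i\ne0$, so $\pi_{12}=wq$. The Pl\"ucker relation $\pi_{12}\pi_{34}-\pi_{13}\pi_{24}+\pi_{14}\pi_{23}=0$ now becomes
$$ab=w^2c .$$

If $w=0$, then one of $\pi_{23}$ and $\pi_{14}$ is the only nonzero minor. So, in the new coordinates, $\cF$ is spanned by $e_2,e_3$ or by $e_1,e_4$. In the first case every node of the class $+$ costs two, and in the second case every node of the class $-$ does. This gives a cost of at least $n>r$.

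Thus we may rescale so that $w=1$. Then $a$ divides $c$, and $\chi_+a+yq=-(\pi_{23}-y\pi_{12})$ has degree at most $r$. By \eqref{lead}, the roots of $a$ are $\ell$ of the numbers $t_j$, with sum $\sigma$.
\end{proof}

\section{Algebra-plus-low-rank approximation at moderate accuracy}
The tolerance in Theorem~\ref{hard} is exponentially small with respect to $\|A\|$. We show that at polynomial accuracy the optimal rank can be reached much faster, with no loss in the rank.

\begin{theorem}\label{qp}
Fix $c>0$. Let $U$ be a given unitary matrix, and let $W\in\sd U$ be Hermitian or unitary, with $\|W\|\le2$. Assume that the eigenvalues of $W$ have multiplicity at most two, and that distinct ones are at least $n^{-c}$ apart. Let $\|A\|\le1$ and $\rank[W,A]\le\rho$, with $\rho\ge1$. For any $\ep\ge0$ and $0<\delta<1$ one can compute a splitting
$$A=P+R+E,\qquad P\in\sd U,\qquad\rank R\le r_\ep(A),\qquad\|E\|\le\ep+\delta,$$
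by means of $\exp\bigl(O(\rho^2\log^2n\,\log^3(n/\delta))\bigr)$ arithmetic operations and singular value decompositions of order at most $2n$.
\end{theorem}

The hypotheses hold with $\rho=O(1)$ for Toeplitz matrices in $\cC_\varphi$. They also hold for Toeplitz plus Hankel matrices in the trigonometric algebras with a symmetric generator, and in all the eight Hartley-type algebras of \cite{TDT13}, where one takes $W=Y_{\pm1}$.

\begin{proof}
We may assume that $\ep<1$. Order the nodes along the line or the circle, and put $B=U^*AU$ and $\gamma=\delta/(8n)$. For a diagonal $D$, let $\nu(D,t)$ be the number of singular values of $B-D$ larger than $t$. Let $r=r_\ep(A)$, so that $\nu(D,\ep)=r$ for some $D$.

First we confine $D$ to a grid. There is a subspace of codimension $r$ on which $\|(B-D)x\|\le\ep\|x\|$, and hence $\|Dx\|\le2\|x\|$. Put $\mu=16/\delta$. Wherever $|d_i|>\mu$, replace $d_i$ by $\mu$ and $x_i$ by $d_ix_i/\mu$. The new $D'$ and $x'$ satisfy
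$$D'x'=Dx,\qquad\|x'\|\ge\|x\|,\qquad\|x'-x\|\le\delta\|x\|/4 .$$
So $\nu(D',\ep+\delta/4)\le r$. After rounding, there is a diagonal $D^\star$, with entries in a fixed grid of $O(\delta^{-4})$ points, such that $\nu(D^\star,\ep_0)\le r$. Here we write $\ep_k=\ep+\delta/2+4k\gamma$.

For $t>0$, the number $\nu(D,t)$ counts the eigenvalues larger than $t$ of the Hermitian matrix with off-diagonal blocks $B-D$ and $(B-D)^*$. Given $k$, list first the indices $1,\dots,k$ of both halves. This matrix becomes
$$\begin{pmatrix}H&Z\\Z^*&H'\end{pmatrix}.$$
Here $H$ depends only on the \emph{prefix} $(d_1,\dots,d_k)$, and $H'$ only on the remaining entries of $D$. The matrix $Z$ consists of the two off-diagonal blocks of $B$.

After deleting at most one row, each of these blocks solves a Sylvester equation with right-hand side of rank at most $\rho$. The two spectra of this equation lie in intervals, or arcs, at distance at least $n^{-c}$. For such a matrix, the singular value of index $\rho j+1$ is at most $4\exp(-j/O(\log n))$ times the norm. See \cite{BT17} for intervals, and the proof of \cite[Theorem 2.2]{BKW25} for arcs. So a truncated singular value decomposition gives
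$$\|Z-VY\|\le\gamma,\qquad V^*V=I_q,\qquad\|Y\|\le1,\qquad q=O(\rho\log n\log(n/\delta)).$$

To a prefix of length $k$ we attach a \emph{signature}. Among the $2n+1$ points $\ep_{k-1}+\gamma+j\gamma/(2n)$, $0\le j\le2n$, choose a point $t$ at distance at least $\gamma/(4n)$ from the spectrum of $H$. The signature consists of $t$, of the number $n_+(H-tI)$ of positive eigenvalues of $H-tI$, and of the matrix
$$\Phi=V^*(H-tI)^{-1}V$$
rounded to a grid of mesh $\gamma/(2q)$. Since $\|\Phi\|\le4n/\gamma$, there are $\exp(O(q^2\log(n/\delta)))$ signatures.

Let $D$ and $\tilde D$ have prefixes with the same signature, and the same remaining entries. Then $\|\Phi-\tilde\Phi\|\le\gamma$. Replacing $Z$ by $VY$ and taking Schur complements, we obtain
\begin{align*}
\nu(\tilde D,t+2\gamma)&\le n_+(\tilde H-tI)+n_+\bigl(H'-(t+\gamma)I-Y^*\tilde\Phi Y\bigr)\\
&\le n_+(H-tI)+n_+(H'-tI-Y^*\Phi Y)\le\nu(D,t-\gamma).
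\end{align*}
Therefore $\nu(\tilde D,\ep_k)\le\nu(D,\ep_{k-1})$.

The algorithm trims a list of partial solutions, in the manner of \cite{IK75}. For $k=1,\dots,n$, extend each stored prefix by each grid point, and keep one prefix for each signature. By induction, some stored prefix of length $k$, completed by the entries of $D^\star$, has $\nu(\cdot,\ep_k)\le r$. At the end $\ep_n=\ep+\delta$. Choose the stored $D$ with the least $\nu(D,\ep+\delta)$, put $P=UDU^*$, and obtain $R$ and $E$ from the singular value decomposition of $A-P$.
\end{proof}

\section{Conclusions}
For exact splittings, the optimal rank problem is a rational interpolation problem with errors. It has a closed-form solution for Toeplitz matrices and $\varphi$-circulants, and it is polynomial up to displacement rank three. It is NP-hard at displacement rank four, which is the rank met in passing from circulants to the tau algebra. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial variant of the black-dot algorithm can always return the optimal rank preconditioner of a Toeplitz matrix in that algebra, whether the tolerance is zero or part of the input.

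Some cases remain open. We have proved hardness in only six algebras, and only for ranks of order $n$. For Toeplitz matrices and circulants, at a prescribed positive tolerance, we have no hardness result and only the algorithm of Theorem~\ref{qp}. That algorithm is of theoretical interest only, and we do not know whether it can be made polynomial in $n$ and $1/\delta$.

\end{document}
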